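# Dimension-Free Agnostic Learning of Action Subspaces via a Matrix Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed policy gradient estimators need a split of the action space over which the advantage function is nearly additive. Existing agnostic algorithms search over partitions of the coordinates. A Gaussian policy, however, factorizes along every orthogonal splitting of the whitened action space. We ask whether the best such splitting can be learned agnostically, and show that it can, within a factor independent of the number $n$ of action coordinates. If an advantage function of degree $d$ splits along some $r$-dimensional subspace with error $\delta$, our algorithm finds a subspace of dimension $O(r)$ with error $O(\sqrt{rd})\,\delta+\varepsilon$. It runs in polynomial time, with an exponent independent of $r$ and $d$, and assumes no eigenvalue gap.

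## 1 Introduction

Rao-Blackwellized policy gradient methods treat weakly interacting groups of action variables separately. The work [Ano19] learns these groups from queries to the advantage function, and finds a bipartition of the coordinates within a factor 4 of the best one. Bogdanov and Wang [BW20] improve the factor to 1 in the 2-norm.

These guarantees depend on the choice of coordinates. In the two quadratic examples $a^THa$ of [Ano19, Figure 1], the best coordinate partitions have reported errors 7.90 and 9.68. Yet both examples split with error zero along an eigenvector of $H$, and so does an isotropic Gaussian policy. Diagonalization no longer suffices once the function is not quadratic or varies with the state. This leads to our question.

*How well can one agnostically learn a subspace, rather than a set of coordinates, along which the advantage function splits?*

Submodular minimization does not apply, because there is no finite ground set. We instead express the error as a cut function on subspaces. On a graph, a small set with a cheap cut is found by diffusing from a seed vertex inside it, and one can try all $n$ seeds. Here the seed must be a vector, and a random vector has squared overlap only about $r/n$ with an $r$-dimensional subspace. Our main tool is a matrix martingale that finds a seed.

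We make two contributions.

1. **Theorem 2** learns a subspace within a factor $O(\sqrt{rd})$ of the best one of dimension $r$. The factor is constant when $r$ and $d$ are constant.
2. **Theorem 4** is the underlying result on joint block diagonalization. For arbitrary symmetric matrices, it splits off a block of size $O(r)$ whose squared off-block error is $O(r)$ times the optimum for size $r$.

Appendix D checks, by an elementary reduction, that the exponent of $r$ cannot be lowered unless NP $\subseteq$ BPP.

**Table 1:** Approximation factors for the bipartition error, up to an additive $\varepsilon$. The last two rows are for degree $d$.

| Method | Competes with | Factor |
|---|---|---|
| Pairwise estimates [Ano19] | coordinate sets | $O(n^2)$ |
| Submodular minimization [Ano19], [BW20] | coordinate sets | $4$, then $1$ |
| Approximate commutant [MM11] with a sweep (Claim 6) | $r$-dimensional subspaces | $O(n\sqrt{d/r})$ |
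| This paper | $r$-dimensional subspaces | $O(\sqrt{rd})$ |

**Related works.** The closest work is that of Ba, Melnyk, Wald and Steidl [BMWS24], who look for a rotation that makes a function a sparse sum. They block-diagonalize Hessians by the method of Maehara and Murota [MM11], which diagonalizes a matrix that nearly commutes with the input. The resulting error bound depends on the eigenvalue gaps of that matrix. Cai and Li [CL20] recover blocks under identifiability and small-noise conditions. We know of no earlier polynomial-time approximation factor that is independent of $n$.

We borrow several ideas. The cut function is a noncommutative Dirichlet form [AH77], and Hastings [Has07] applies Cheeger's sweep to such forms. Rounding from a seed is a matrix version of PageRank partitioning [ACL06]. Contracting a tensor with an unusually well-aligned Gaussian vector is a device from tensor decomposition [MSS16]. The martingale is in the spirit of stochastic localization [Eld13] and the purification of quantum trajectories [MK06].

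## 2 Formulation of Subspace Decomposition

Let the policy be $\mathcal N(\mu(s),\Sigma)$ with $\Sigma$ fixed, and let $A^\pi$ be its advantage function. Put
$$F(s,a)=A^\pi\big(s,\mu(s)+\Sigma^{1/2}a\big),$$
where $a\sim\mathcal N(0,I_n)$ is independent of the state $s$. We can sample states and query $F$.

A *projection* means a real orthogonal projection $P$, and it is *nontrivial* if $P\ne0,I$. Write $P^\perp=I-P$. The vectors $Pa$ and $P^\perp a$ are independent, as the decomposed estimator of [Ano19] requires.

**Definition 1.** The error of $P$ is
$$\delta(P)=\min_{F_1,F_2}\|F(s,a)-F_1(s,Pa)-F_2(s,P^\perp a)\|_2 .$$
Its minimum over projections of rank $r$ is $\mathrm{opt}_r$.

For diagonal $P$, this is the error in [Ano19, Eq. (4)] with the state as the shared variable. Let $F^{>d}$ be the part of $F$ of Hermite degree above $d$ in $a$.

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $1\le r\le n/2$, $d\ge2$, $\varepsilon>0$ and access to $F$ with $\|F\|_4\le1$, it runs in time $\mathrm{poly}(n,d,1/\varepsilon)$. With probability at least $2/3$, it outputs a nontrivial projection $\hat P$ of rank at most $Cr$ such that*
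$$\delta(\hat P)^2\le C\,r\,d\cdot\mathrm{opt}_r^2+\|F^{>d}\|_2^2+\varepsilon .$$

The middle term vanishes when $F$ has degree at most $d$ in the action, whatever its dependence on the state. Running times assume exact real arithmetic, eigendecomposition and Gaussian sampling.

## 3 Estimating the Quality of a Subspace

For complex matrices, let $\langle X,Y\rangle=\operatorname{tr}X^*Y$, and let $\|\cdot\|$ be the Frobenius norm. Given real symmetric $n\times n$ matrices $H_1,\dots,H_q$, define
$$Q(X)=\tfrac12\sum_i\|[H_i,X]\|^2 .$$
For a projection, $Q(P)=\sum_i\|P^\perp H_iP\|^2$.

**Proposition 3.** *Given $\zeta>0$, in time $\mathrm{poly}(n,d,1/\zeta)$ one can compute $H_1,\dots,H_q$ with $q\le n^2$ such that, with probability at least $0.9$, every nontrivial projection satisfies*
$$\max\{\delta(P)^2-\|F^{>d}\|_2^2,\ \zeta/2\}\le Q(P)\le 2d\,\delta(P)^2+3\zeta n^2 .$$

Appendix A proves this and derives Theorem 2 from the next result.

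**Theorem 4.** *Let $H_1,\dots,H_q$, $1\le r\le n/2$ and $\kappa>0$ be given, and suppose that some projection $P$ of rank $r$ has $Q(P)\le\kappa$. In time $\mathrm{poly}(n,q)$, with probability at least $0.9$, one can find a nontrivial projection $\hat P$ with*
$$\operatorname{rank}\hat P\le C_1r,\qquad Q(\hat P)\le C_1r\kappa,$$
*where $C_1$ is an absolute constant.*

We fix such a $P$ for the analysis. The algorithm does not know it.

## 4 Subspace Partitioning via Sweeps

Let $X$ be real symmetric with eigenvalues $\chi_1\ge\dots\ge\chi_n$. Its *sweep* consists of the projections $P_1,\dots,P_{n-1}$, where $P_i$ projects onto the first $i$ eigenvectors. The claims of this section are proved in Appendix B.

**Claim 5.** *If $\chi_1>\chi_{j+1}$, then $\min_{i\le j}Q(P_i)\le j\,Q(X)/(\chi_1-\chi_{j+1})^2$.*

**Claim 6.** *Let $X$ minimize $Q$ among traceless real symmetric matrices of norm one. Its sweep contains a projection of cost at most $n^2\kappa/(2r)$.*

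The factor $n^2$ does occur for $r=1$. Encode a weighted graph by a matrix $\sqrt{w_{ij}}(e_ie_j^T+e_je_i^T)$ for each edge, together with large multiples of all $e_ie_i^T$. Take a unit-weight path of odd order, and attach a vertex to its midpoint with weight $100/n^2$. For large $n$, the minimizer is the lowest antisymmetric mode of the path. Every projection in its sweep costs at least 1, while isolating the extra vertex costs $100/n^2$.

To do better we start from a seed. Define the positive definite operator
$$\Delta(X)=\frac1{2\kappa}\sum_i[H_i,[H_i,X]]+\frac Xr .$$
Then $\langle X,\Delta X\rangle=Q(X)/\kappa+\|X\|^2/r$. In particular,
$$\langle P,\Delta P\rangle\le2,\qquad \Delta(I)=I/r. \tag{1}$$
The *score* of a unit vector $v\in\mathbb C^n$ is $\rho(v)=\langle vv^*,\Delta^{-1}(vv^*)\rangle$. By (1) and Cauchy–Schwarz, unit vectors in the range of $P$ have score at least $1/2$.

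**Claim 7.** *If $\rho=\rho(v)\ge4r/n$, then the sweep of the entrywise real part of $\Delta^{-1}(vv^*)$ contains a projection of rank less than $4r/\rho$ and cost at most $64r\kappa/\rho^2$.*

It remains to find a vector of constant score.

## 5 Finding a Seed via a Matrix Martingale

Put $h=1/(200n^2)$. Let $N$ be the least integer with $\lambda:=(1+h)^N\ge2^{240}$. Then $\lambda\le2^{241}$, $N=O(n^2)$ and $hN\le\lambda$. Set
$$\eta=\lambda^{-4},\qquad\theta=\lambda^{-12},\qquad L=\theta^{-4},\qquad b_0=2^{14}\lambda .$$

A *window* is a complex positive semidefinite matrix $W$. Let $R_W$ be the inverse of the positive definite operator
$$X\mapsto\eta\Delta(X)+\tfrac12(W^2X+XW^2).$$

**Claim 8.** *One can compute Hermitian $K_1,\dots,K_{2n^2}$ such that $R_W(Y)=\sum_jK_jYK_j$ for all $Y$. Moreover, $R_W(W^2)\preceq I$.*

Let $\Pi$ be the spectral projector of $W$ for the interval $[1/L,L]$, and put $C_j=\Pi W^{1/2}K_jW^{1/2}\Pi$. Finally, let $g_b(w)=\min\{(w-b)_+,b\}$, the part of $w$ that lies between $b$ and $2b$.

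> **Algorithm 1** Seed search
>
> 1. Set $W=I$.
> 2. **for** $1+\lceil\log_2r\rceil$ stages **do**
> 3. &emsp;**for** $N$ steps **do**
> 4. &emsp;&emsp;Compute $K_j$, $\Pi$ and $C_j$ from $W$.
> 5. &emsp;&emsp;Take a top unit eigenvector $v$ of $\sum_j\gamma_jC_j$, with fresh standard Gaussians $\gamma_j$. If $y=W^{1/2}\Pi v\ne0$, record $y/|y|$.
> 6. &emsp;&emsp;Pick $j$ and a sign uniformly. Add $G=\pm\frac1{10}WK_jW$ to $W$.
> 7. &emsp;Pick $i\ge0$ with probability $2^{-i-1}$ and put $b=2^ib_0$. Replace $W$ by $g_b(W)/b$.

**Theorem 9.** *With probability at least $n^{-O(1)}$, Algorithm 1 records a vector of score at least $c_0=\eta\theta^2/(4L^2)$. The exponent is an absolute constant.*

Claim 8 and Theorem 9 are proved in Appendix C.

**Remarks on Algorithm 1.** During a stage, $\operatorname{tr}PW$ is a martingale and $\operatorname{tr}PW^2$ grows by about $\lambda$ in expectation. The weight of the latter moves to eigenvalues much larger than $\lambda$, while $\|[W,P]\|$ grows only by about $\lambda$. After line 7, the window therefore covers less of $P$ and still nearly commutes with it. Because $P$ is a projection, this cannot continue indefinitely. The only obstacle to it is a large fluctuation of $\operatorname{tr}PW$, and line 5 turns that fluctuation into a seed.

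*Proof of Theorem 4.* If $c_0<4r/n$, Claim 6 gives rank below $4r/c_0$ and cost at most $8r\kappa/c_0^2$. Otherwise, repeat Algorithm 1 polynomially many times and apply Claim 7 to the recorded vector of highest score. Since $\lambda\le2^{241}$, the number $c_0$ is bounded below by an absolute constant. ∎

## 6 Conclusion

For Gaussian policies, an action subspace can be learned agnostically at a price set by its own dimension rather than that of the action space. The result is theoretical: the constant $C$ and the exponent of the running time are far too large for practice, and we report no experiments. We do not know whether the factor $\sqrt d$ is necessary, or how to treat more than two subspaces.

## A Proofs of Proposition 3 and Theorem 2

*Proof of Proposition 3.* For $0<t<1$, let $H_t(s,a)$ be the Hessian in $a$ of $\mathbb E_yF(s,\sqrt t\,a+\sqrt{1-t}\,y)$, where $y$ is standard Gaussian. On the space of real symmetric matrices, define the positive semidefinite operator
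$$M=3\int_0^{1-1/d}t^{-2}\,\mathbb E[H_t\otimes H_t]\,dt .$$
Writing $M=\sum_iH_i\otimes H_i$ gives a form $Q_M$, which is linear and monotone in $M$.

Expand $F$ in the Hermite basis adapted to $P$. Let $w_{jl}$ be the squared norm of the part of degree $j$ in $Pa$ and degree $l$ in $P^\perp a$. By orthogonality, $\delta(P)^2=\sum_{j,l\ge1}w_{jl}$. Differentiating the expansion gives $\mathbb E\|P^\perp H_tP\|^2=\sum jl\,t^{j+l}w_{jl}$. Hence, with $k=j+l$,
$$Q_M(P)=\sum_{j,l\ge1}\frac{3jl}{k-1}\Big(1-\frac1d\Big)^{k-1}w_{jl}.$$
Since $k-1\le jl\le(k-1)^2$, every coefficient is at most $2d$, and those with $k\le d$ are at least 1. Thus
$$\delta(P)^2-\|F^{>d}\|_2^2\le Q_M(P)\le2d\,\delta(P)^2 .$$

Differentiating the Gaussian kernel gives
$$H_t=\frac t{1-t}\,\mathbb E_y\big[F(s,\sqrt t\,a+\sqrt{1-t}\,y)(yy^T-I)\big].$$
Using a uniform $t$ and two independent copies of $y$, we get an unbiased two-query estimator of each entry of $M$. Its variance is $O(d^4)$, by Cauchy–Schwarz and $\|F\|_4\le1$. With probability at least $0.9$, polynomially many samples therefore give a self-adjoint estimate within $\zeta$ of $M$ in operator norm.

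Add $2\zeta\,\mathrm{Id}$ to obtain $\hat M$ with $M+\zeta\,\mathrm{Id}\preceq\hat M\preceq M+3\zeta\,\mathrm{Id}$, and output a factorization of $\hat M$. The bounds follow because $Q_{\mathrm{Id}}(P)=\frac12\operatorname{rank}P\cdot\operatorname{rank}P^\perp$ lies in $[\frac12,n^2]$. ∎

*Proof of Theorem 2.* Apply Proposition 3 with $\zeta=\varepsilon/(6C_1n^3)$. Run Theorem 4 for each power of two $\kappa$ between $\zeta/2$ and $2\sum_i\|H_i\|^2$. Keep the cheapest nontrivial output of rank at most $C_1r$. For an optimal $P$, some $\kappa$ lies in $[Q(P),2Q(P)]$. With probability at least $0.8$, therefore,
$$\delta(\hat P)^2-\|F^{>d}\|_2^2\le Q(\hat P)\le2C_1r\,Q(P)\le4C_1rd\cdot\mathrm{opt}_r^2+\varepsilon.\qquad∎$$

## B Proofs of the Sweep Claims

*Proof of Claim 5.* In the eigenbasis of $X$, put $\omega_{kl}=\sum_i(H_i)_{kl}^2$ and $\tau_i=\chi_i-\chi_{i+1}$. Then
$$Q(X)=\sum_{k<l}\omega_{kl}(\chi_k-\chi_l)^2\ge\sum_{k<l}\omega_{kl}\sum_{k\le i<l}\tau_i^2=\sum_i\tau_i^2Q(P_i).$$
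Now use $\sum_{i\le j}\tau_i^2\ge(\chi_1-\chi_{j+1})^2/j$. ∎

*Proof of Claim 6.* The traceless matrix $P-\frac rnI$ has squared norm at least $r/2$, so $Q(X)\le2\kappa/r$. The eigenvalues of $X$ have variance $1/n$, so $(\chi_1-\chi_n)^2\ge4/n$. Apply Claim 5 with $j=n-1$. ∎

*Proof of Claim 7.* Let $Z=\Delta^{-1}(vv^*)$. Claim 8 with $W=0$ shows that $Z\succeq0$, and (1) gives $\operatorname{tr}Z=r$. Also $v^*Zv=\rho$ and $Q(Z)\le\kappa\langle Z,\Delta Z\rangle=\kappa\rho$.

The real part $X=(Z+\bar Z)/2$ satisfies $X\succeq Z/2$ and $\operatorname{tr}X=r$. Since the $H_i$ are real, $Q(X)\le Q(Z)$. Let $j$ count the eigenvalues of $X$ above $\rho/4$. We have $\chi_1\ge\rho/2$, so $1\le j<4r/\rho\le n$ and $\chi_1-\chi_{j+1}\ge\rho/4$. Apply Claim 5. ∎

## C Proof of Theorem 9

*Proof of Claim 8.* Put $S=W^2+\frac\eta rI+\frac\eta\kappa\sum_iH_i^2$. Then $R_W^{-1}=\mathcal S-\mathcal J$, where $\mathcal S(X)=\frac12(SX+XS)$ and $\mathcal J(X)=\frac\eta\kappa\sum_iH_iXH_i$. Both $e^{-t\mathcal S}(X)=e^{-tS/2}Xe^{-tS/2}$ and $e^{t\mathcal J}$ are completely positive. By the Lie product formula, so is $R_W=\int_0^\infty e^{-t(\mathcal S-\mathcal J)}dt$.

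Factoring the Choi matrix [Cho75] gives $R_W(Y)=\sum_{j\le n^2}T_jYT_j^*$. Since $R_W$ is self-adjoint, this also equals $\sum_jT_j^*YT_j$. Averaging the two expressions shows that the matrices $(T_j+T_j^*)/2$ and $(T_j-T_j^*)/(2\mathrm i)$ can serve as the $K_j$. Finally, $I=R_W(W^2+\frac\eta rI)\succeq R_W(W^2)$. ∎

For a real unit vector $c$, write $K_c=\sum_jc_jK_j$ and $C_c=\sum_jc_jC_j$. From $\sum_jK_jW^2K_j\preceq I$ and Cauchy–Schwarz we get
$$\|WK_c\|_{\rm op}\le1,\qquad\|W^{1/2}K_cW^{1/2}\|_{\rm op}\le1. \tag{2}$$
The second bound holds because that matrix is Hermitian and has the same eigenvalues as $WK_c$. In line 6 we thus have $-W/10\preceq G\preceq W/10$, so $W$ remains a window.

Let $f(w)=(1+w)^{3/2}-1$ and $V=PWP$. We track five quantities:
$$u=\operatorname{tr}PW^{1/2},\quad p=\operatorname{tr}PW,\quad x=\operatorname{tr}PW^2,\quad z=\operatorname{tr}f(V),\quad e=\|[W,P]\|^2 .$$
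They satisfy
$$e/2=\|P^\perp WP\|^2=x-\operatorname{tr}V^2. \tag{3}$$

**Claim 10 (One step).** *Let primes denote the values at $W+G$. Conditionally on $W$:*

- *(a) $\mathbb Ep'=p$ and $\mathbb Eu'\le u$.*
- *(b) $\max\{x,\ (1+h)x-h(e+2\eta)\}\le\mathbb Ex'\le(1+h)x$, and $\mathbb Ex'^2\le(1+h)^7x^2$.*
- *(c) $\mathbb E(e'+2\eta)\le(1+h)^2(e+2\eta)$.*
- *(d) $\mathbb Ez'\le(1+h)^{5/12}z+he/5$.*

*Proof.* Part (a) follows from $\mathbb EG=0$ and the operator concavity of the square root.

We have $\mathbb E[GYG]=hWR_W(WYW)W$, so $\mathbb EG^2\preceq hW^2$. Put $Y=WPW$. Since $R_W$ is positive definite, (1) and (3) give
$$\langle Y,R_WY\rangle\ge2\langle Y,P\rangle-\langle P,R_W^{-1}P\rangle\ge2\operatorname{tr}V^2-2\eta-x=x-e-2\eta .$$
The left side equals $\mathbb E\|PGP\|^2/h$. Therefore
$$h(x-e-2\eta)\le\mathbb E\|PGP\|^2\le\mathbb E\|GP\|^2\le hx. \tag{4}$$

For (b), write $x'=x+\|GP\|^2+2\operatorname{Re}\langle WP,GP\rangle$. The last term is odd in $G$, so (4) bounds the mean. By (2), $\|GP\|^2\le x/100$. Hence
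$$\mathbb Ex'^2\le\mathbb E(x+\|GP\|^2)^2+4x\,\mathbb E\|GP\|^2\le(1+7h)x^2 .$$

For (c), inequality (4) gives
$$\mathbb Ee'=e+2\,\mathbb E\big(\|GP\|^2-\|PGP\|^2\big)\le e+2h(e+2\eta).$$

For (d), put $D=PGP$ and $\phi(\tau)=\operatorname{tr}f(V+\tau D)$ for $0\le\tau\le1$. In an eigenbasis of $V+\tau D$ with eigenvalues $w_k$,
$$\phi''(\tau)=\sum_{k,l}\frac{f'(w_k)-f'(w_l)}{w_k-w_l}|D_{kl}|^2\le\operatorname{tr}\big[f''(V+\tau D)D^2\big].$$
The inequality holds because each quotient is an average of the convex function $f''$ over an interval, and so is at most $(f''(w_k)+f''(w_l))/2$.

We have $I+V+\tau D\succeq0.9(I+V)$, and $w^{-1/2}$ is operator decreasing. Thus $f''(V+\tau D)\preceq\frac45(I+V)^{-1/2}$. Moreover, $\mathbb ED^2\preceq h(V^2+PWP^\perp WP)$ and $w^2(1+w)^{-1/2}\le w^{3/2}\le f(w)$. As $\mathbb E\phi'(0)=0$, Taylor's theorem and (3) give
$$\mathbb Ez'\le z+\tfrac25h(z+e/2).$$
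Finally, $1+2h/5\le(1+h)^{5/12}$ for our $h$. ∎

**Claim 11 (Choosing a layer).** *Suppose that a window $W$ has $x>0$, $z\le200\lambda^{-7/12}x$ and $e\le\alpha x$, where $0<\alpha\le1/32$. Then for some $b=2^ib_0$ with $i\ge0$, the quantities of $W_b=g_b(W)/b$ satisfy*
$$u_b\le24x_b,\qquad e_b\le16\alpha x_b,\qquad2^{-10}\le x_b\le p/b .$$

*Proof.* Let $b$ range over $2^ib_0$ with $i\in\mathbb Z$. If $b'$ is one of these values and $b'\le w<2b'$, then $\sum_bg_b(w)^2=b'^2/3+(w-b')^2\ge w^2/4$. The functions $g_b$ with $b<b_0$ sum to $\psi(w)=\min\{w,b_0\}$. Consequently,
$$\sum_{b\ge b_0}b^2x_b\ge x/4-\|\psi(W)P\|^2 .$$

Since $\psi$ is 1-Lipschitz, comparing entries in eigenbases of $W$ and $V$ gives $\|\psi(W)P-P\psi(V)\|^2\le\|WP-PV\|^2=e/2$. Also $\psi(w)^2\le\sqrt{b_0}\,f(w)$. Hence
$$\|\psi(W)P\|^2\le2\sqrt{b_0}\,z+e\le\big(51200\,\lambda^{-1/12}+\tfrac1{32}\big)x\le x/8 .$$

Next, the scalar inequalities $\sum_{b<w}b^2\le\frac43w^2$ and $\sum_b(g_b(w)-g_b(w'))^2\le(w-w')^2$ give $\sum_bb^2u_b\le\frac43x$ and $\sum_bb^2e_b\le e$. Combining these bounds,
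$$\sum_{b\ge b_0}b^2\Big(x_b-\frac{u_b}{24}-\frac{e_b}{16\alpha}\Big)\ge\Big(\frac18-\frac1{18}-\frac1{16}\Big)x>0 .$$

Choose $b$ with a positive summand. This gives the first two assertions, as well as $x_b>0$ and $e_b\le x_b/2$. By (3) and $W_b\preceq I$,
$$\tfrac34x_b\le\operatorname{tr}\big[(PW_bP)^2\big]\le p_b^2\le u_b^2\le576x_b^2,$$
so $x_b\ge1/768$. The last assertion follows from $(g_b(w)/b)^2\le w/b$. ∎

Call a window *good* if $W\preceq I$, $u\le24x$, $x\ge2^{-10}$ and $e\le\eta$. Call it *revealing* if $\|C_c\|_{\rm op}\ge\theta$ for some real unit vector $c$.

**Claim 12 (One stage).** *Start a stage at a good window with $\operatorname{tr}PW^2=x$. With probability at least $\lambda^{-6}$, one of the following holds:*

- *Line 5 is executed on a revealing window.*
- *Some choice of $b$ in line 7 gives a good window with $x_b\le48x/b$.*

*Proof.* A subscript $t$ denotes the value after $t$ steps. Initially $x\le p\le u\le24x$ and $z\le2p\le48x$. Claim 10(c) gives $\mathbb E(e_t+2\eta)\le3\eta\lambda^2$ for $t\le N$. Since $hN\cdot3\eta\lambda^2\le3/\lambda\le x/4$, parts (b) and (d) give
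$$\tfrac34\lambda x\le\mathbb Ex_N\le\lambda x,\qquad\mathbb Ex_N^2\le\lambda^7x^2,\qquad\mathbb Ez_N\le50\lambda^{5/12}x .$$
Put $\alpha=12\eta\lambda/x$, which is at most $1/32$, and let
$$\xi=x_N-\frac{\lambda^{7/12}}{200}z_N-\frac{e_N}\alpha .$$
Then $\xi\le x_N$ and $\mathbb E\xi\ge\lambda x/4$. By Cauchy–Schwarz,
$$\Pr[\xi>0]\ge(\mathbb E\xi)^2/\mathbb Ex_N^2\ge\lambda^{-5}/16. \tag{5}$$

We next control $p_t$. By Claim 10, $u_t$ is a supermartingale and $x_t$ is a submartingale. Both are nonnegative, so the maximal inequalities give
$$\Pr\big[\max_{t\le N}(u_t+x_t)>\lambda^8x\big]\le48\lambda^{-8}+2\lambda^{-7}\le3\lambda^{-7}. \tag{6}$$
Let $\sigma$ be the first $t<N$ at which the window is revealing or $u_t+x_t>\lambda^8x$. Put $\sigma=N$ if there is no such $t$.

Consider the window $W$ at a time $t<\sigma$, and put $Y=W^{1/2}P$. We have $w\le\sqrt w+w^2$ for all $w\ge0$, and $w\le(\sqrt w+w^2)/\sqrt L$ outside $[1/L,L]$. Therefore $\|Y\|^2\le\lambda^8x$ and $\|(I-\Pi)Y\|^2\le\theta^2\lambda^8x$. For every real unit $c$, (2) now gives
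$$|\operatorname{tr}PWK_cW|=|\langle Y,W^{1/2}K_cW^{1/2}Y\rangle|\le\theta\|Y\|^2+2\|Y\|\,\|(I-\Pi)Y\|\le3\theta\lambda^8x .$$
The conditional variance of $p_{t+1}$ is $h\sum_j(\operatorname{tr}PWK_jW)^2$, and is thus at most $9h\theta^2\lambda^{16}x^2$. Summing over $t$ gives $\operatorname{Var}p_\sigma\le9\lambda^{-7}x^2$. As $p\ge x$, Chebyshev's inequality yields
$$\Pr[p_\sigma>2p]\le9\lambda^{-7}. \tag{7}$$

With probability at least $\lambda^{-5}/16-12\lambda^{-7}\ge\lambda^{-6}$, the event in (5) occurs and those in (6) and (7) do not. Suppose that this happens and that line 5 meets no revealing window. Then $\sigma=N$ and $p_N\le2p\le48x$. Since $\xi>0$, Claim 11 applies to the final window. It gives a layer with $u_b\le24x_b$, $2^{-10}\le x_b\le48x/b$ and
$$e_b\le16\alpha\cdot48x/b_0=9216\,\eta/2^{14}\le\eta .$$
This layer is good. ∎

**Claim 13 (The probe).** *On a revealing window, line 5 records a vector of score at least $c_0$ with probability at least $n^{-O(1)}$.*

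*Proof.* We use the following bound [Tro12, Theorem 4.1]. For Hermitian $n\times n$ matrices $B_j$ with $\sum_jB_j^2\preceq L^2I$,
$$\Pr\Big[\big\|\textstyle\sum_j\gamma_jB_j\big\|_{\rm op}\ge\tau\Big]\le2n\exp\big(-\tau^2/(2L^2)\big).$$
Since $W\Pi\preceq LW^2$, Claim 8 gives
$$\sum_jC_j^2=\Pi W^{1/2}R_W(W\Pi)W^{1/2}\Pi\preceq L^2I .$$

Choose a unit $c$ such that the top eigenvalue of $C_c$ is at least $\theta$, changing the sign of $c$ if needed. By rotation invariance, $\sum_j\gamma_jC_j=\gamma C_c+B$. Here $\gamma$ is standard Gaussian, and $B$ is an independent Gaussian series with $\mathbb EB^2\preceq L^2I$.

Put $\tau=L\sqrt{2\ln4n}$. Then $\|B\|_{\rm op}\le\tau$ with probability at least $1/2$. Independently, $\gamma\ge4\tau/\theta$ with probability at least $n^{-O(L^2/\theta^2)}$. When both events occur, the top eigenvector $v$ satisfies $\gamma\,v^*C_cv+\tau\ge\gamma\theta-\tau$. Hence $y^*K_cy=v^*C_cv\ge\theta/2$, and
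$$\langle yy^*,R_W(yy^*)\rangle=\sum_j(y^*K_jy)^2\ge\theta^2/4 .$$
Finally, $|y|^2\le L$, and $\Delta^{-1}\succeq\eta R_W$ as operators on matrices. So $\rho(y/|y|)\ge c_0$. ∎

*Proof of Theorem 9.* We show by induction on $k\ge1$ that, from a good window with $2^{10}x<\lambda^k$, line 5 meets a revealing window within $k$ stages with probability at least $\lambda^{-6}(2^{10}x)^{-7}$.

Condition on the event of Claim 12, which has probability at least $\lambda^{-6}$. It suffices to show that the conditional success probability is at least $(2^{10}x)^{-7}$. In the first case of that claim, it is 1.

In the second case, $2^{-10}\le x_b\le x/\lambda$, which is impossible for $k=1$. For $k>1$, line 7 picks the right $b=2^ib_0$ with probability $2^{-i-1}$. By induction, the conditional success probability is at least
$$2^{-i-1}\lambda^{-6}(b/48)^7(2^{10}x)^{-7}\ge(2^{10}x)^{-7}.$$
This completes the induction.

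The initial window $I$ is good, with $u=x=r$ and $e=0$. Algorithm 1 therefore meets a revealing window with probability $\Omega(r^{-7})$. Apply Claim 13 at the first such window. ∎

## D The Dependence on $r$ Is Necessary

**Proposition 14.** *For every fixed $0<\beta<1$, approximating the minimum of $Q$ over nontrivial projections within a factor $n^{1-\beta}$ is NP-hard.*

*Proof.* We reduce from positive 1-in-3-SAT [Sch78]. Suppose that there are $m$ clauses, each on three distinct variables, and that every variable occurs. Let $\mathbb R^n$ be the orthogonal sum of the following *sites*: a line for each variable, $T$ copies of $\mathbb R^3$ for each clause, and one further copy of $\mathbb R^3$ called the hub. Then $n\le9mT$.

For a clause $c$, let $E_{c,0},\dots,E_{c,T+1}$ be the coordinate embeddings of $\mathbb R^3$ into, in order, its three variables, its $T$ copies, and the hub. Put
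$$H_1=\sum_c\sum_{j=0}^T\big(E_{c,j}E_{c,j+1}^\top+E_{c,j+1}E_{c,j}^\top\big),$$
so that $\|H_1\|_{\rm op}\le2m$. Let $H_2$ act as the scalar $8m\ell$ on the $\ell$-th site. If a projection $P$ is block diagonal over the sites, then each $P_{c,j}=E_{c,j}^\top PE_{c,j}$ is a projection, and
$$Q(P)=\sum_{c,j}\|P_{c,j}-P_{c,j+1}\|^2 .$$

Given a satisfying assignment, use it on the variable sites, so that each $P_{c,0}$ has rank one. Rotate its range in $T+1$ equal steps to a fixed line in the hub. This gives $Q(P)\le m\pi^2/(2T+2)\le5m/T$.

Conversely, suppose that a nontrivial $P$ has $Q(P)<1/4$, and let $B$ be its block diagonal part. The $H_2$ term gives $32m^2\|P-B\|^2<1/4$. Rounding the eigenvalues of $B$ gives a block diagonal projection $P'$ that is nearest to $B$ among all projections. Thus $\|P-P'\|\le2\|P-B\|<1/(4\sqrt2\,m)$. It follows that $P'$ is nontrivial and
$$\sqrt{Q(P')}<\tfrac12+\sqrt2\,\|H_1\|_{\rm op}\|P-P'\|\le1 .$$
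Projections of different ranks are at distance at least 1, so all $P'_{c,j}$ have the rank of the hub block. By nontriviality, this rank is 1 or 2. Hence the assignment on the variable sites, or its complement, is satisfying.

The gap $T/(20m)$ exceeds $n^{1-\beta}$ for $T=(200m^2)^{\lceil1/\beta\rceil}$. ∎

Since $r\le n$ and one can try every $r$, the factor in Theorem 4 cannot be replaced by $O(r^{1-\beta})$ in randomized polynomial time unless NP $\subseteq$ BPP. The same holds for Theorem 2. Indeed, for two equally likely states with $F(i,a)=a^TH_ia$, we have $\delta(P)^2=2Q(P)$, and normalizing $\|F\|_4$ costs only a polynomial factor.
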